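\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{df}[tm]{Definition}
\newtheorem{lm}[tm]{Lemma}
\newtheorem{co}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[tm]{Example}
\newtheorem{re}[tm]{Remark}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\tpw}{\operatorname{tpw}}

\title{Inapproximability of Forest Complexity and Tree-Partition-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for dependent data are useful only if their measure of dependence can be evaluated. The concentration and stability bounds of Zhang, Liu, Wang and Wang use the forest complexity $\Lambda(G)$ of a dependency graph, and they asked whether it can be approximated efficiently. We answer this question negatively. For every $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs with $\Lambda(G)\le n^{1+\varepsilon}$ from those with $\Lambda(G)\ge n^{7/6-\varepsilon}$. We also show that the classical counterpart of forest complexity, tree-partition-width, has no polynomial-time approximation within $2^{c\sqrt{\log n}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. This separates it from treewidth, pathwidth and bandwidth, which all have polylogarithmic approximations. On the positive side, we approximate $\Lambda(G)$ within $O(\min\{\Delta^8\log^2 n,\ n^{2/3}\log^{1/3}n\})$, where $\Delta$ is the maximum degree. Up to logarithmic factors, a loss polynomial in the degree is therefore both necessary and sufficient.
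\end{abstract}

\section{Introduction}

Learning theory for dependent data needs a number that says how strong the dependence is. A dependency graph records which data points may influence each other, and one hopes to read such a number off the graph. For sums, Janson~\cite{janson} showed that the fractional chromatic number serves. Stability bounds in the style of Bousquet and Elisseeff~\cite{be} rest on McDiarmid's inequality~\cite{mcd}, which concerns arbitrary Lipschitz functions. Zhang, Liu, Wang and Wang~\cite{zlww} extended that inequality to dependency graphs by introducing the \emph{forest complexity} $\Lambda(G)$. See also the survey~\cite{survey}.

Forest complexity is a minimum over all ways of grouping the vertices into bags so that the bags form a forest. To apply the bounds of~\cite{zlww} to a given data set, one has to find a good grouping. That paper does so by hand for several families, proposes a layering heuristic, and asks, as its first open problem, whether the minimum can be approximated efficiently. We know of no earlier algorithm or hardness result addressing this problem.

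The same groupings have a long history in graph theory, where they are called tree-partitions. They were introduced by Seese~\cite{seese} and Halin~\cite{halin}. Minimizing the largest bag gives the \emph{tree-partition-width} $\tpw(G)$. By results of Ding and Oporowski~\cite{do} and Wood~\cite{wood}, it is within a factor $O(\Delta)$ of the treewidth, but it can be unbounded at treewidth two. Bodlaender, Groenland and Jacob~\cite{bgj} proved that computing it exactly is XALP-complete. They gave a polynomial-time algorithm that achieves width $O(k^5\log k)$ when the optimum is $k$, and asked whether a constant factor is tractable.

Related parameters suggest an optimistic answer to both questions. Treewidth can be approximated within $O(\sqrt{\log n})$~\cite{fhl}, and pathwidth~\cite{fhl} and bandwidth~\cite{feige} within polylogarithmic factors. Bandwidth is, up to a constant, tree-partition-width with the tree required to be a path. The known obstacles for treewidth are constant-factor hardness results, due to Austrin, Pitassi and Wu~\cite{apw} under the Small Set Expansion conjecture, and recently to Bonnet~\cite{bonnet}. On bounded-degree graphs, hardness of treewidth passes to tree-partition-width up to a constant. By~\cite{fhl}, this route cannot give a ratio beyond $O(\sqrt{\log n})$.

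Do polylogarithmic approximations exist without a degree bound? In this paper we show that, under standard assumptions, they exist for neither parameter. Forest complexity is NP-hard to approximate within $n^{1/6-\varepsilon}$, and tree-partition-width is hard to approximate within $2^{c\sqrt{\log n}}$. The second result also settles the question of~\cite{bgj} for polynomial time. We complement these results with approximation algorithms for forest complexity, which show that large degrees are the source of its polynomial hardness.

Section 2 fixes notation and collects basic facts. Section 3 presents the two hardness theorems and some examples. Section 4 gives the algorithms and an application to planar dependency graphs, and Section 5 lists what remains open. Complete proofs are in the appendices.

\section{Preliminaries}

Graphs are finite and simple. Throughout, $G$ has $n\ge2$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$. For a vertex set $B$, let $N(B)$ be the set of vertices outside $B$ with a neighbor in $B$, and let $N[B]=B\cup N(B)$. Treewidth is denoted by $\tw$. An algorithm \emph{approximates} a parameter within $\rho$ if it outputs a number between the true value and $\rho$ times that value. Our hardness results hold for this task, while our algorithms also construct a solution.

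\begin{df}[Forest Approximation and Forest Complexity~\cite{zlww}]
A forest approximation of $G$ consists of a forest $F$ and a map $\phi:V(G)\to V(F)$ that sends adjacent vertices to equal or adjacent nodes. The bag of a node $t$ is $B_t=\phi^{-1}(t)$. The cost of the approximation is
\[
\lambda=\sum_{st\in E(F)}(|B_s|+|B_t|)^2+\sum_{T}\min_{t\in V(T)}|B_t|^2,
\]
where $T$ ranges over the components of $F$. Its width is $\max_t|B_t|$. The minimum cost is $\Lambda(G)$, and the minimum width is $\tpw(G)$.
\end{df}

Empty bags are allowed. Deleting them increases neither the cost nor the width. The following theorem is the reason to study $\Lambda(G)$.

\begin{tm}[\cite{zlww}]\label{thm:source}
Let $\mathbf X=(X_v)_{v\in V(G)}$ be such that disjoint non-adjacent vertex sets index independent subvectors. If changing one coordinate changes $f$ by at most $c$, then for every $a>0$,
\[
\Pr\big(f(\mathbf X)-\mathbf E f(\mathbf X)\ge a\big)\le\exp\left(-\frac{2a^2}{c^2\Lambda(G)}\right).
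\]
\end{tm}

We use four elementary facts, proved in Appendix~\ref{app:basic}.

\begin{lm}\label{lem:basic}
Every forest approximation of $G$, of cost $\lambda$, has the following properties.
\begin{enumerate}
\item[(a)] A clique lies in one bag or in two adjacent bags.
\item[(b)] Suppose that $u$ and $v$ lie in different bags. Then their common neighbors lie in at most two bags. If some common neighbor lies in a bag containing neither $u$ nor $v$, then all common neighbors lie in that bag.
\item[(c)] Every bag $B$ satisfies $|B|\cdot|N[B]|\le\lambda$.
\item[(d)] If $C_1,\dots,C_r$ are disjoint nonempty vertex sets, then $\sum_i(\tw(G[C_i])+1)^2\le\lambda$. In particular, $\Lambda(G)\ge n$.
\end{enumerate}
\end{lm}

\section{Hardness of Finding Good Forest Approximations}

We begin with a feasibility problem in which bags receive one of four grades. We then turn grades into bag sizes, which gives the hardness of forest complexity. Tree-partition-width needs a different, recursive construction.

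\subsection{Hardness for Graded Graphs}

\begin{df}[Graded Graphs]
A graded graph is a graph $H$ in which each vertex $v$ has a list $I(v)$ equal to one of
\[
\{0\},\quad\{1\},\quad\{2\},\quad\{3\},\quad\{1,2\},\quad\{0,1,2,3\}.
\]
It is realizable if there are a forest approximation $(\phi,F)$ of $H$ and grades $\gamma:V(F)\to\{0,1,2,3\}$ with $\gamma(\phi(v))\in I(v)$ for every $v$.
\end{df}

\begin{tm}\label{thm:graded}
Deciding whether a graded graph is realizable is NP-hard.
\end{tm}

The proof pins one vertex to a node of grade $0$. Every branch at that node then starts with grade $1$, $2$ or $3$, and a clause selects its true variable by choosing a branch. The three-legged tree that appears is the obstruction familiar from list homomorphisms to reflexive graphs~\cite{fh}. Here, however, the target forest is not prescribed, and the lists can mention only grades. The details are in Appendix~\ref{app:graded}.

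\subsection{Hardness for Forest Complexity}

\begin{tm}\label{thm:main}
For every fixed $0<\varepsilon<1/12$, it is NP-hard to distinguish between
\[
\Lambda(G)\le n^{1+\varepsilon}\qquad\text{and}\qquad\Lambda(G)\ge n^{7/6-\varepsilon}.
\]
Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\Lambda(G)$ within $n^{1/6-\varepsilon}$ for any fixed $\varepsilon>0$.
\end{tm}

The idea is to let grade $j$ mean a bag of size about $M^j$, for a large integer $M$. Giving a vertex many neighbors forces its bag to be small, by Lemma~\ref{lem:basic}(c). Tying it to many other vertices forces its bag to be large, by Lemma~\ref{lem:basic}(b). Every list is an interval, so these two devices enforce all the lists. A realization has cost about $M^6$, whereas violating a single list costs about $M^7$. The reduction does not use the PCP theorem. It is given in Appendix~\ref{app:main}.

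\begin{re}
For a bounded loss, uniform stability $O(1/n)$ and fixed confidence, the deviation term in the generalization bound of~\cite{zlww} has order $\sqrt{\Lambda(G)}/n$. By Theorem~\ref{thm:main}, it is NP-hard to tell whether this term is at most $n^{-1/2+\varepsilon}$, essentially the i.i.d.\ rate, or at least $n^{-5/12-\varepsilon}$. So even the exponent of the guaranteed rate is hard to compute.
\end{re}

\subsection{Hardness for Tree-Partition-Width}

The width imposes the same limit on every bag, so it cannot enforce grades as above. Nevertheless it is also hard to approximate.

\begin{tm}\label{thm:tpw}
There is a constant $c>0$ such that no polynomial-time algorithm approximates $\tpw(G)$ within $2^{c\sqrt{\log n}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. No constant factor is achievable unless $\mathrm P=\mathrm{NP}$.
\end{tm}

We make a root vertex adjacent to many large cliques. Only a few of them fit in any bag, so the bag of the root must separate most pairs of cliques. We arrange that it can do so only by containing vertex covers of many copies of a hard instance. Each vertex of each copy is in turn the root of the same construction. A constant gap for vertex cover is then multiplied at every level, and the whole product accumulates in one bag. Amplifying a gap by recursion is a standard idea~\cite{kmr,ckn}. What is needed here is a gadget that still works when all bags may be far larger than optimal. See Appendix~\ref{app:tpw}.

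\subsection{Two Illustrations}

\begin{ex}[$G$ is a star]
The heuristic of~\cite{zlww} groups vertices by their distance from a peripheral vertex. On a star it gives bags of sizes $1,1,n-2$, at cost $\Theta(n^2)$, whereas $\Lambda(G)\le4n$. Theorem~\ref{thm:main} shows that no efficient replacement avoids a polynomial loss on all graphs, unless $\mathrm P=\mathrm{NP}$.
\end{ex}

\begin{ex}[$G$ is a fan]\label{ex:fan}
Let $G$ be a path together with a vertex adjacent to all of it, so that $\tw(G)\le2$. Suppose that the bag of this vertex has size $b$. Then $\lambda\ge bn$ by Lemma~\ref{lem:basic}(c). The remaining vertices form at most $b$ subpaths, each inside a single bag, so $\lambda\ge(n-b)^2/b$. Hence $\Lambda(G)=\Omega(n^{3/2})$, and treewidth does not control forest complexity.

This example also marks the limit of our hardness results. Fixing the argument of $f$ at the high-degree vertex changes $f$ by at most $c$. Theorem~\ref{thm:source} for the path then gives fluctuations $O(c\sqrt n)$. Thus $\Lambda(G)$ need not be the best constant in that theorem, and Theorem~\ref{thm:main} makes no claim about the best constant.
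\end{ex}

\section{Approximation Algorithms for Forest Complexity}

\subsection{Bounding Forest Complexity via Separators}

Both of our algorithms call the treewidth approximation of Feige, Hajiaghayi and Lee~\cite{fhl} as a black box, and are otherwise deterministic. Both are compared with the optimum through Lemma~\ref{lem:basic}(d).

\begin{tm}\label{thm:alg}
In polynomial time one can construct a forest approximation of $G$ of cost
\[
O\big(\min\{\Delta^8\log^2n,\ n^{2/3}\log^{1/3}n\}\big)\cdot\Lambda(G).
\]
\end{tm}

The first bound combines the top-down construction of tree-partitions~\cite{do,wood} with the level-by-level analysis of nested dissection in~\cite{akr}. Each bag splits its neighbors finely enough that the squared sizes it forces on later bags decay geometrically. The second bound uses a star as the forest. The proof is in Appendix~\ref{app:alg}.

\begin{re}
Since $\Delta\le n$, Theorem~\ref{thm:main} rules out every ratio $\Delta^{1/6-\varepsilon}(\log n)^{O(1)}$ unless $\mathrm P=\mathrm{NP}$. A power of $\Delta$ in Theorem~\ref{thm:alg} is therefore unavoidable. We have not optimized the exponent $8$.
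\end{re}

\subsection{Application: Planar dependency graphs}

\begin{co}\label{cor:planar}
Every planar graph satisfies $\Lambda(G)=O(\Delta^8n\log n)$.
\end{co}

For the square grid this improves the estimate $O(n^{3/2})$ of~\cite{zlww} to $O(n\log n)$. The deviation term in their stability bound accordingly drops from $O(n^{-1/4})$ to $O(\sqrt{\log n/n})$.

\section{Conclusion and Future Work}

Forest complexity has a polylogarithmic approximation on bounded-degree graphs, and is NP-hard to approximate within a polynomial factor in general. Tree-partition-width has no polylogarithmic approximation unless NP has quasi-polynomial algorithms. We have not determined the exact threshold for either parameter.
\begin{itemize}
\item For forest complexity, the best exponent of $n$ lies between $1/6$ and $2/3$, assuming $\mathrm P\ne\mathrm{NP}$. What is its value?
\item Does tree-partition-width have an $n^{o(1)}$-approximation? Each level of our recursion multiplies the size by a polynomial in the final gap, which is why it stops at $2^{c\sqrt{\log n}}$.
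\end{itemize}

\begin{thebibliography}{99}
\bibitem{janson} S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 24(3):234--248, 2004.
\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.
\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188, 1989.
\bibitem{zlww} R.~Zhang, X.~Liu, Y.~Wang, and L.~Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1909.02330.
\bibitem{survey} R.-R.~Zhang and M.-R.~Amini. Generalization bounds for learning under graph-dependence: A survey. arXiv:2203.13534, 2022.
\bibitem{seese} D.~Seese. Tree-partite graphs and the complexity of algorithms. In \emph{Fundamentals of Computation Theory}, pages 412--421, 1985.
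\bibitem{halin} R.~Halin. Tree-partitions of infinite graphs. \emph{Discrete Mathematics}, 97:203--217, 1991.
\bibitem{do} G.~Ding and B.~Oporowski. Some results on tree decomposition of graphs. \emph{Journal of Graph Theory}, 20(4):481--499, 1995.
\bibitem{wood} D.~R.~Wood. On tree-partition-width. \emph{European Journal of Combinatorics}, 30(5):1245--1253, 2009.
\bibitem{bgj} H.~L.~Bodlaender, C.~Groenland, and H.~Jacob. On the parameterized complexity of computing tree-partitions. arXiv:2206.11832, 2022.
\bibitem{fhl} U.~Feige, M.~Hajiaghayi, and J.~R.~Lee. Improved approximation algorithms for minimum weight vertex separators. \emph{SIAM Journal on Computing}, 38(2):629--657, 2008.
\bibitem{feige} U.~Feige. Approximating the bandwidth via volume respecting embeddings. \emph{Journal of Computer and System Sciences}, 60(3):510--539, 2000.
\bibitem{apw} P.~Austrin, T.~Pitassi, and Y.~Wu. Inapproximability of treewidth, one-shot pebbling, and related layout problems. arXiv:1109.4910, 2011.
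\bibitem{bonnet} \'E.~Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.
\bibitem{fh} T.~Feder and P.~Hell. List homomorphisms to reflexive graphs. \emph{Journal of Combinatorial Theory, Series B}, 72(2):236--250, 1998.
\bibitem{kmr} D.~Karger, R.~Motwani, and G.~D.~S.~Ramkumar. On approximating the longest path in a graph. \emph{Algorithmica}, 18(1):82--98, 1997.
\bibitem{ckn} J.~Chuzhoy, D.~H.~K.~Kim, and R.~Nimavat. New hardness results for routing on disjoint paths. In \emph{Symposium on Theory of Computing}, 2017.
\bibitem{akr} A.~Agrawal, P.~Klein, and R.~Ravi. Cutting down on fill using nested dissection: Provably good elimination orderings. In \emph{Graph Theory and Sparse Matrix Computation}, pages 31--55. Springer, 1993.
\bibitem{schaefer} T.~J.~Schaefer. The complexity of satisfiability problems. In \emph{Symposium on Theory of Computing}, pages 216--226, 1978.
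\bibitem{ds} I.~Dinur and S.~Safra. On the hardness of approximating minimum vertex cover. \emph{Annals of Mathematics}, 162(1):439--485, 2005.
\bibitem{lt} R.~J.~Lipton and R.~E.~Tarjan. A separator theorem for planar graphs. \emph{SIAM Journal on Applied Mathematics}, 36(2):177--189, 1979.
\end{thebibliography}

\appendix

\section{Omitted Proofs in Section 2}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The image of a clique is a clique of $F$, and a forest has no triangle.

(b) A common neighbor is sent to a node that is equal or adjacent to each of $\phi(u)$ and $\phi(v)$. If these two nodes are adjacent, they are the only such nodes. Otherwise such a node must be adjacent to both, and a forest has at most one of those.

(c) Let $B=B_t$. If $t$ is isolated, then $N[B]=B$, and its component contributes $|B|^2$. Otherwise the edges at $t$ contribute at least $|B|^2+|B|\sum_{s:\,st\in E(F)}|B_s|\ge|B|\cdot|N[B]|$.

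(d) Root each component of $F$ at a node with a smallest bag. Let $D_t=B_t$ if $t$ is a root, and otherwise let $D_t$ be the union of $B_t$ and the bag of its parent. Then $\sum_t|D_t|^2=\lambda$. After the components are joined into one tree, the sets $D_t$ form a tree decomposition of $G$. Restricting it to $C_i$ shows that $\tw(G[C_i])+1\le\max_t|D_t\cap C_i|$. Therefore
\[
\sum_i(\tw(G[C_i])+1)^2\le\sum_t\sum_i|D_t\cap C_i|^2\le\sum_t|D_t|^2=\lambda .
\]
Taking the $C_i$ to be singletons gives $\lambda\ge n$.
\end{proof}

\section{Omitted Proofs in Section 3}

\subsection{Proof of Theorem~\ref{thm:graded}}\label{app:graded}

In positive 1-in-3 SAT, each clause is a triple of variables, and an assignment is sought with exactly one true variable in each clause. This problem is NP-hard~\cite{schaefer}. We use a \emph{sorted} version. Every variable has a sort in $\{1,2,3\}$, every clause has one variable of each sort, and three special variables $f_1,f_2,f_3$, of sorts $1,2,3$, are required to be false.

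To reduce to the sorted version, replace each variable $z$ by variables $z_i$ and $\bar z_i$ of sort $i$, for $i=1,2,3$. Add the clause $\{z_i,\bar z_j,f_k\}$ for every permutation $(i,j,k)$ of $(1,2,3)$. These clauses say that $\bar z_j$ is the negation of $z_i$ whenever $i\ne j$. Equivalently, $z_1=z_2=z_3$ and all the $\bar z_j$ take the opposite value. Replace each original clause $\{x,y,z\}$ by $\{x_1,y_2,z_3\}$. The new instance is satisfiable if and only if the old one is.

\paragraph{Construction.} The graded graph $H$ consists of the following.
\begin{enumerate}
\item A vertex for each variable. Its list is $\{2\}$ for sort $1$, and $\{1\}$ for sorts $2$ and $3$. Thus the grade of a variable always differs from its sort.
\item A vertex $r$ with list $\{0\}$, adjacent to $f_1,f_2,f_3$.
\item For each clause $C=\{u_1,u_2,u_3\}$, where $u_i$ has sort $i$, two adjacent vertices $p_C$ and $q_C$, with lists $\{1,2\}$ and $\{3\}$ respectively.
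\item For the same clause, paths of length two from $q_C$ to $u_1$, from $q_C$ to $u_2$, and from $p_C$ to $u_3$. Their middle vertices are new and have list $\{0,1,2,3\}$.
\end{enumerate}
Every variable shares a clause with a special variable, so $H$ is connected.

\paragraph{A satisfying assignment gives a realization.} Let $F$ have a root $o$ of grade $0$ with three children $1,2,3$, where node $i$ has grade $i$. For distinct $i,j\in\{1,2,3\}$, give node $i$ a child $ij$ of grade $j$. Send $r$ to $o$. Send a variable of sort $i$ with list $\{j\}$ to $ij$ if it is true, and to $j$ if it is false. The special variables are then sent to neighbors of $o$. Place the vertices of each clause as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
True variable & $p_C$ & $q_C$ & $u_1$ & $u_2$ & $u_3$\\
\midrule
$u_1$ & $1$ & $13$ & $12$ & $1$ & $1$\\
$u_2$ & $2$ & $23$ & $2$ & $21$ & $1$\\
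$u_3$ & $31$ & $3$ & $2$ & $1$ & $31$\\
\bottomrule
\end{tabular}
\end{center}
In each row the lists are respected, and $p_C,q_C$ lie at adjacent nodes. Each of the pairs $(q_C,u_1)$, $(q_C,u_2)$, $(p_C,u_3)$ lies at distance at most two, so the middle vertices can be placed as well.

\paragraph{A realization gives a satisfying assignment.} Since $H$ is connected, we may assume that $F$ is a tree. Contracting an edge whose ends have equal grades preserves the realization, so we may also assume that adjacent nodes have different grades. Let $o=\phi(r)$. Define the \emph{type} of a node $t\ne o$ to be the grade of the neighbor of $o$ on the path from $o$ to $t$. The type belongs to $\{1,2,3\}$ and is constant on each component of $F-o$.

\medskip\noindent\textbf{Claim.} Let $i\in\{1,2,3\}$. Suppose that nodes $s,t$ are at distance at most two and have grades outside $\{0,i\}$. Then $s$ has type $i$ if and only if $t$ has type $i$.

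\medskip\noindent\emph{Proof of the claim.} Neither node is $o$. Suppose that $s$ has type $i$. Its grade is not $i$, so it is not adjacent to $o$. Every node in another component of $F-o$ is therefore at distance at least three from $s$. Hence $t$ is in the same component as $s$ and has type $i$. The converse is symmetric.

\medskip
Declare a variable of sort $i$ true exactly when its node has type $i$. A special variable lies at a neighbor of $o$, so its type equals its grade. This differs from its sort, so the variable is false.

For a clause $C$, the nodes of $p_C$ and $q_C$ are adjacent and differ from $o$. They therefore have a common type $i_C$. Apply the claim three times:
\begin{itemize}
\item with $i=1$ to $q_C$ and $u_1$, whose grades are $3$ and $2$;
\item with $i=2$ to $q_C$ and $u_2$, whose grades are $3$ and $1$;
\item with $i=3$ to $p_C$ and $u_3$, whose grades lie in $\{1,2\}$.
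\end{itemize}
It follows that $u_i$ is true if and only if $i=i_C$. So every clause has exactly one true variable. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $H$ be a graded graph from the preceding reduction. For every vertex $v$ with list $\{3\}$, add two new neighbors $y_v$ and $y'_v$ of degree one, with lists $\{0\}$ and $\{1\}$. This does not affect realizability, because they can be sent to new leaves of the forest. Call the result $H$ again, and let $h$ be its number of vertices.

Fix an integer $M\ge2$. We obtain $G$ from $H$ by enlarging each vertex $v$ to a set $S_v\ni v$, whose other members are new vertices.
\begin{enumerate}
\item If $I(v)=\{a,\dots,b\}$ with $b\le2$, let $|S_v|=M^a$. Add a set $P_v$ of $M^{6-b}$ further vertices, and all edges between $S_v$ and $P_v$.
\item If $I(v)=\{3\}$, let $|S_v|=M^3$. Join every vertex of $S_v$ to $y_v$ and $y'_v$.
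\item If $I(v)=\{0,1,2,3\}$, let $S_v=\{v\}$.
\end{enumerate}
Some vertex has list $\{0\}$, so
\begin{equation}\label{eq:size}
M^6\le n\le2hM^6 .
\end{equation}

\begin{lm}\label{lem:yes}
If $H$ is realizable, then $\Lambda(G)\le8h^3M^6$.
\end{lm}
\begin{proof}
Take a realization and delete its empty nodes, so that at most $h$ nodes remain. Put all of $S_v$ at $\phi(v)$. If this node has grade $j$, then $|S_v|\le M^j$. So a node of grade $j$ holds at most $hM^j$ vertices.

For each $v$ in case 1, divide $P_v$ into $M^{6-2b}$ sets of size $M^b$. Make each set the bag of a new leaf attached to $\phi(v)$. The result is a forest approximation of $G$. Since $\phi(v)$ has grade at most $b$, the new edges for $v$ cost at most
\[
M^{6-2b}(hM^b+M^b)^2\le4h^2M^6 .
\]
The old edges and the components together number at most $h$, and each costs at most $(2hM^3)^2=4h^2M^6$. The total is at most $8h^3M^6$.
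\end{proof}

\begin{lm}\label{lem:no}
If $\Lambda(G)<M^7/2$, then $H$ is realizable.
\end{lm}
\begin{proof}
Take a forest approximation of $G$ of cost $\lambda<M^7/2$ without empty bags. Give each bag $B$ the grade $\min\{3,\lfloor\log_M|B|\rfloor\}$. We show that the restriction to $H$ respects the lists. Let $B(v)$ denote the bag containing $v$ in the approximation of $G$.

Suppose that $v$ is in case 1. Then $P_v\subseteq N[B(v)]$, so Lemma~\ref{lem:basic}(c) gives
\[
|B(v)|\le\lambda/M^{6-b}<M^{b+1}/2 .
\]
Thus its grade is at most $b$. If $S_v$ met two bags, then $P_v$ would lie in at most two bags, by Lemma~\ref{lem:basic}(b). One of these would have at least $M^4/2$ vertices, giving $\lambda\ge M^8/4\ge M^7/2$, a contradiction. Hence $S_v\subseteq B(v)$, and the grade is at least $a$.

Suppose that $v$ is in case 2. By the previous paragraph, $B(y_v)$ and $B(y'_v)$ have grades $0$ and $1$, so they are different bags. Together they hold fewer than $(M+M^2)/2<M^3$ vertices. Some vertex of $S_v$ therefore lies in a third bag. All vertices of $S_v$ are common neighbors of $y_v$ and $y'_v$, so Lemma~\ref{lem:basic}(b) puts them all in that bag. Hence $B(v)$ has grade $3$.

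Case 3 imposes no condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $M=(2h)^{\lceil1/\varepsilon\rceil}$. Then $G$ can be built in polynomial time, and \eqref{eq:size} gives $n^\varepsilon\ge8h^3$. If $H$ is realizable, then $\Lambda(G)\le8h^3n\le n^{1+\varepsilon}$ by Lemma~\ref{lem:yes}. Otherwise Lemma~\ref{lem:no} and \eqref{eq:size} give
\[
\Lambda(G)\ge\frac12\left(\frac n{2h}\right)^{7/6}\ge\frac{n^{7/6}}{8h^3}\ge n^{7/6-\varepsilon}.
\]
The first assertion now follows from Theorem~\ref{thm:graded}. The second follows by applying the first with a smaller value of $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tpw}}\label{app:tpw}

Let $\tau(H)$ be the minimum size of a vertex cover of $H$. By the theorem of Dinur and Safra~\cite{ds}, given a graph $H$ on $\{1,\dots,h\}$ and an integer $1\le\sigma\le h$, it is NP-hard to distinguish $\tau(H)\le\sigma$ from $\tau(H)\ge4\sigma/3$.

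Fix an integer $L\ge1$. Choose a prime $m$ with $16h^22^L\le m\le32h^22^L$, and put
\[
k=2(m^2\sigma)^L,\qquad g=\tfrac13(5/4)^L .
\]
Regard $1,\dots,h$ as distinct elements of the field $\mathbb F_m$. We define rooted graphs $G_0,\dots,G_L$. The graph $G_0$ is a single vertex. For $\ell\ge1$, the graph $G_\ell$ consists of the following.
\begin{enumerate}
\item A root $r$.
\item Disjoint cliques $Q_{i,x}$ of size $k$, for $1\le i\le h$ and $x\in\mathbb F_m$, called \emph{terminals}. All their vertices are adjacent to $r$.
\item For each $(a,b)\in\mathbb F_m^2$, a copy $H^{a,b}$ of $H$. Its $i$-th vertex $v_i^{a,b}$ is adjacent to all of $Q_{i,a+bi}$. We say that this copy \emph{uses} these $h$ terminals.
\item For each vertex $v_i^{a,b}$, a separate copy of $G_{\ell-1}$ whose root is that vertex.
\end{enumerate}
The clique size $k$ is the same at every level. Each terminal is used by exactly $m$ copies of $H$. For $i\ne j$, any two terminals $Q_{i,x}$ and $Q_{j,x'}$ are used together by exactly one copy, since the equations $a+bi=x$ and $a+bj=x'$ have a unique solution.

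\begin{lm}\label{lem:tpwyes}
If $\tau(H)\le\sigma$, then $\tpw(G_L)\le2k$.
\end{lm}
\begin{proof}
Let $w_0=1$ and $w_\ell=1+m^2\sigma w_{\ell-1}$. Then $w_\ell\le2(m^2\sigma)^\ell\le k$ for $\ell\le L$. We show by induction that $G_\ell$ has a forest approximation of width at most $2k$ in which the bag of the root has at most $w_\ell$ vert. This is clear for $\ell=0$.

Let $\ell\ge1$, and fix a vertex cover $U$ of $H$ with $|U|\le\sigma$. Start with a star that has $r$ at its center and one terminal at each leaf. Put $v_i^{a,b}$ at the center if $i\in U$, and at the leaf of $Q_{i,a+bi}$ otherwise. Every edge of $H^{a,b}$ has an end at the center, so all edges in items 2 and 3 join equal or adjacent bags.

For each attached copy of $G_{\ell-1}$, take the forest given by induction. Identify the node containing its root with the node of the star to which that root was assigned. This again gives a forest approximation. The center holds at most $1+m^2\sigma w_{\ell-1}=w_\ell$ vertices. Each leaf of the star holds at most $k+mw_{\ell-1}\le2k$ vertices, and all other bags are unchanged.
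\end{proof}

The next lemma says that one level still forces vertex covers when the bags may be $g$ times larger than a terminal.

\begin{lm}\label{lem:level}
Suppose that $\tau(H)\ge4\sigma/3$ and $1\le\ell\le L$. In every forest approximation of $G_\ell$ of width at most $gk$, the bag of $r$ contains at least $\frac54m^2\sigma$ of the vertices $v_i^{a,b}$.
\end{lm}
\begin{proof}
Let $o=\phi(r)$ and $B=B_o$. Call a terminal \emph{absorbed} if it is contained in $B$. At most $g$ terminals are absorbed. If $Q$ is not absorbed, apply Lemma~\ref{lem:basic}(a) to the clique $Q\cup\{r\}$. It shows that $Q\setminus B$ lies at a single neighbor of $o$, which we call the \emph{direction} of $Q$. All terminals with direction $t$ lie in $B\cup B_t$, so there are at most $2g$ of them.

Call a copy $H^{a,b}$ \emph{bad} if it uses an absorbed terminal, or two terminals with the same direction. At most $gm$ copies are bad for the first reason. For fixed $i<j$, at most $2gm$ pairs $(Q_{i,x},Q_{j,x'})$ share a direction, and each pair is used by exactly one copy. The number of bad copies is therefore at most
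\[
gm+\binom h2\,2gm\le gmh^2\le m^2/16 .
\]

In a copy that is not bad, the vertices in $B$ form a vertex cover. Indeed, suppose that both ends of an edge $v_i^{a,b}v_j^{a,b}$ are outside $B$. Their two terminals are not absorbed, so $G_\ell-B$ contains a path from one terminal to the other through this edge. The image of this path stays in one component of $F-o$, and such a component contains at most one neighbor of $o$. The two terminals thus have the same direction, a contradiction.

Consequently $B$ contains at least $\frac{15}{16}m^2\cdot\frac43\sigma=\frac54m^2\sigma$ of the vertices $v_i^{a,b}$.
\end{proof}

\begin{lm}\label{lem:tpwno}
If $\tau(H)\ge4\sigma/3$, then $\tpw(G_L)>gk$.
\end{lm}
\begin{proof}
We claim that in every forest approximation of $G_\ell$ of width at most $gk$, the bag $B$ of the root has at least $(\frac54m^2\sigma)^\ell$ vertices. This is clear for $\ell=0$. For $\ell\ge1$, Lemma~\ref{lem:level} shows that $B$ contains the roots of at least $\frac54m^2\sigma$ disjoint copies of $G_{\ell-1}$. Restrict the approximation to each of these copies. By induction, $B$ contains at least $(\frac54m^2\sigma)^{\ell-1}$ vertices of each, which proves the claim.

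For $\ell=L$ the claim gives $|B|\ge(5/4)^Lk/2>gk$. So no approximation of width at most $gk$ exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tpw}]
By Lemmas~\ref{lem:tpwyes} and~\ref{lem:tpwno}, approximating $\tpw(G_L)$ within $g/2=(5/4)^L/6$ distinguishes the two cases for $H$. The numbers $n_\ell=|V(G_\ell)|$ satisfy $n_\ell=1+hmk+hm^2n_{\ell-1}$. Hence $n=n_L$ satisfies
\[
\log n=O\big(L(L+\log h)\big),
\]
and $G_L$ can be built in time polynomial in $n$.

For constant $L$ the reduction takes polynomial time, and the gap can be made any constant. This proves the second assertion. For the first, take $L=\lceil\log_2h\rceil$. Then $\log n=O(L^2)$, so for large $h$ the gap is at least $2^{c\sqrt{\log n}}$ with an absolute constant $c>0$. A polynomial-time algorithm with this ratio would solve an NP-hard problem in time $h^{O(\log h)}$.
\end{proof}

\section{Omitted Proofs in Section 4}\label{app:alg}

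By~\cite{fhl}, there is $\alpha=O(\sqrt{\log n})$ such that, for every nonempty $C\subseteq V(G)$, one can find in polynomial time a tree decomposition of $G[C]$ whose sets have size at most
\[
\kappa(C)=\alpha\,(\tw(G[C])+1).
\]
By Lemma~\ref{lem:basic}(d), disjoint sets $C_i$ satisfy
\begin{equation}\label{eq:pack}
\sum_i\kappa(C_i)^2\le\alpha^2\Lambda(G).
\end{equation}
We also need a standard separator lemma.

\begin{lm}\label{lem:split}
Given $Y\subseteq C$ and an integer $d\ge1$, one can find in polynomial time a set $X\subseteq C$ with $|X|\le d\kappa(C)$ such that every component of $G[C]-X$ has at most $|Y|/d$ vertices of $Y$.
\end{lm}
\begin{proof}
Root the tree decomposition. While more than $|Y|/d$ vertices of $Y$ remain, choose a lowest node whose subtree contains more than $|Y|/d$ of them. Add the set at that node to $X$, and discard all vertices occurring in the subtree. This set separates the other discarded vertices from the remaining ones. Each component among those other discarded vertices lies in the subtree of one child, so it meets the required bound. Each round discards more than $|Y|/d$ vertices of $Y$, so there are at most $d$ rounds.
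\end{proof}

\subsection{Proof of the first bound in Theorem~\ref{thm:alg}}

Put $d=4\Delta^2$. A recursive call receives a nonempty set $C$ and a subset $R\subseteq C$ that must go in its bag. The first call has $C=V(G)$ and $R=\emptyset$. Each call proceeds as follows.
\begin{enumerate}
\item Let $Y=N(R)\cap C$. Apply Lemma~\ref{lem:split} to $Y$ with parameter $d$, and to $C$ with parameter $2$. Let $X$ be the union of the two separators, so that $|X|\le6\Delta^2\kappa(C)$. The bag of this call is $B=R\cup X$.
\item Regard each component of $G[C]-B$ as a group. Call a group \emph{light} if it has at most $|C|/4$ vertices and at most $|Y|/(2d)$ vertices of $Y$. Merge two light groups as long as possible.
\item For each final group $C_j$, make a child call with $R_j=N(B)\cap C_j$.
\end{enumerate}
The final groups satisfy $|C_j|\le|C|/2$ and $|Y\cap C_j|\le|Y|/d$. At most one is light, at most three have more than $|C|/4$ vertices, and fewer than $2d$ have more than $|Y|/(2d)$ vertices of $Y$. So a call has at most $3d$ children.

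Different groups are non-adjacent, and every edge from $B$ to $C_j$ ends in the bag of the corresponding child. The recursion tree is therefore a forest approximation.

We now bound its cost. Since $|Y|\le\Delta|R|$ and $R_j\subseteq(Y\cup N(X))\cap C_j$, each call satisfies
\[
\sum_j|R_j|^2\le2\sum_j|Y\cap C_j|^2+2|N(X)|^2\le\frac{2|Y|^2}{d}+2\Delta^2|X|^2\le\frac{|R|^2}{2}+2\Delta^2|X|^2 .
\]
Sum this over all calls. The first call has $R=\emptyset$, so we get $\sum|R|^2\le4\Delta^2\sum|X|^2$, and hence $\sum|B|^2\le10\Delta^2\sum|X|^2$. Each node has degree at most $3d+1$, so
\begin{equation}\label{eq:cost}
\lambda\le(6d+3)\sum|B|^2=O(\Delta^8)\sum\kappa(C)^2 .
\end{equation}
The recursion has at most $1+\log_2n$ levels, and the sets $C$ on each level are disjoint. By \eqref{eq:pack},
\[
\lambda=O(\Delta^8\alpha^2\log n)\,\Lambda(G)=O(\Delta^8\log^2n)\,\Lambda(G).\qed
\]

\subsection{Proof of the second bound in Theorem~\ref{thm:alg}}

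For each integer $1\le s\le n$ we build one approximation, and we return the cheapest. Start with $C=V(G)$. Whenever $|C|>s$, apply Lemma~\ref{lem:split} with $Y=C$ and $d=2$, and continue with the resulting components. Let $S$ be the union of all the separators.

Sizes at least halve at each step. So the sets that are split and have size in $(2^js,2^{j+1}s]$ are disjoint, and there are at most $n/(2^js)$ of them. The Cauchy--Schwarz inequality and \eqref{eq:pack} give
\[
|S|\le\sum_{j\ge0}2\alpha\sqrt{\frac{n\Lambda(G)}{2^js}}\le7\alpha\sqrt{\frac{n\Lambda(G)}{s}} .
\]
Let $b=\max\{s,|S|\}\le n$. Starting from the components of $G-S$, merge two groups of size at most $b$ as long as possible. This leaves at most $2n/b$ groups, each of size at most $2b$. The star with center $S$ and these groups as leaves has cost at most $(2n/b)(3b)^2+b^2\le19nb$.

Consider $s=\min\{n,\lceil(\alpha^2n\Lambda(G))^{1/3}\rceil\}$, and note that $S=\emptyset$ if $s=n$. In either case $b=O((\alpha^2n\Lambda(G))^{1/3})$. Since $\Lambda(G)\ge n$, the cost is
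\[
O\big(\alpha^{2/3}n^{4/3}\Lambda(G)^{1/3}\big)=O\big(n^{2/3}\log^{1/3}n\big)\,\Lambda(G).\qed
\]

\subsection{Proof of Corollary~\ref{cor:planar}}

Run the first construction with optimal tree decompositions, so that $\alpha=1$. The planar separator theorem~\cite{lt} gives $\kappa(C)^2=O(|C|)$. Each level then contributes $O(n)$ to the last sum in \eqref{eq:cost}, and there are $O(\log n)$ levels. \qed

\end{document}
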